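# A Sharp Worst-Case Horizon Law for Loss and Area-Under-the-Margin Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A label noise detector that reads training dynamics can change its verdict as training continues. Forecasting that verdict from a stored summary would avoid repeated training, but how large must the summary be? We answer this question, in the worst case, for $T$ steps of full-batch softmax regression with bounded fixed features and a stable constant learning rate. At a fixed accuracy of one logit unit or coarser, an example's margin history requires $\Theta(T^{1/3})$ bits and its area-under-the-margin history requires $\Theta(T^{1/5})$ bits. The same rates govern how often each score can reverse its sign across a fixed gap. For exponential averaging with memory $w$, the rate is $\Theta(\min\{T^{1/3},(T^3/w^2)^{1/5}\})$, so averaging helps only once $w$ exceeds order $T^{2/3}$. The upper bounds are independent of dimension and class count. The lower bounds use two classes, three features and a few mislabelled duplicates, chosen according to $T$ and $w$. They also apply to the dimension of any continuous summary, including exactly stored moments.

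## 1 Introduction

Choosing when to stop training is part of choosing a label noise detector. The loss detector reads the current model. Area under the margin (AUM; Pleiss et al., 2020) averages the history, and example forgetting (Toneva et al., 2019) counts its downward crossings. All three depend on the horizon.

Anonymous (2027) proposes to forecast such readouts. In that paper, Theorem 1 identifies the information that determines every fixed-feature softmax trajectory. The practical method replaces this information by cached moments, whose number does not depend on the horizon. Theorem 4 then certifies a configuration from intervals for its detection AUROC (area under the receiver operating characteristic curve). The authors observe that long horizons can make certification expensive. We ask how far a better summary, or a sharper error analysis, could improve the forecast.

Consider a bird image recorded twice, once as *bird* and once as *dog*. A detector must decide which record is suspicious. Training is convex and its objective never increases, so one might expect the decision to settle after a few changes. We show that three features suffice for the loss detector to follow any prescribed sequence of decisions at order $T^{1/3}$ stopping times. AUM can be controlled in the same way at order $T^{1/5}$ stopping times. At a fixed gap, neither exponent can be increased.

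Our contributions are:

1. **An upper bound for stable convex training.** We bound the reversals and description length of every exponentially averaged margin, for any number of classes (Section 3).
2. **A matching construction.** A binary training set can make the readout take arbitrary prescribed values at that many equally spaced horizons (Section 4).
3. **Limits on forecasting.** Smaller summaries leave some AUROC intervals equal to $[0,1]$, however their errors are analysed (Section 5).

| Readout | Memory $w$ | Worst-case reversals and bits at fixed $\Delta\ge1$ |
|---|---|---|
| Current margin; binary loss ranking | $1$ | $\Theta(T^{1/3})$ |
| Short exponential average | $w\le T^{2/3}$ | $\Theta(T^{1/3})$ |
| Long exponential average | $w\ge T^{2/3}$ | $\Theta(T^{3/5}w^{-2/5})$ |
| AUM | $T$ | $\Theta(T^{1/5})$ |

Table 1: **The horizon law.** Corollary 1 gives the precise statement and the dependence on the gap or accuracy $\Delta$.

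## 2 Temporal Readouts of a Margin History

**Training.** Let $f\ge0$ be convex on a Euclidean space, with a $\beta$-Lipschitz gradient. Gradient descent uses
$$W_{t+1}=W_t-\eta\nabla f(W_t),\qquad \eta>0,\qquad \gamma:=2-\eta\beta>0 .$$
Fix any positive number $E\ge\eta f(W_0)/\gamma^2$. This setting includes softmax regression with nonnegative example weights and ridge regularisation.

**Queries.** A *query* $Q$ is a difference of two concave 1-Lipschitz functions, with $Q(W_0)=0$. Write $m_t=Q(W_t)$. The multiclass margin of an example $x$ is concave and $\sqrt2\|x\|$-Lipschitz, and so is its negative loss. After rescaling, queries from zero initialisation therefore include one margin, a difference of two margins, and a difference of two losses.

**Readouts.** For $\rho\in[0,1]$, with $0^0=1$, define
$$Z_t=\sum_{k=0}^{t-1}\rho^k,\qquad F_t=\frac1{Z_t}\sum_{k=1}^t\rho^{t-k}m_k,\qquad w=Z_T .$$
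The *memory* $w$ lies in $[1,T]$. The choice $\rho=0$ gives the current margin and $\rho=1$ gives AUM.

The readout has $k$ *reversals at gap* $\Delta$ if there are $k+1$ times in $\{1,\dots,T\}$ at which $|F_t|\ge\Delta$ and the signs alternate. For a current margin, each downward reversal contains a forgetting event. For a difference of scores, each reversal exchanges the ranks of two examples. Our bounds use the rate
$$N(T,w,\Delta)=\min\left\{\Big(\frac{T}{\Delta^2}\Big)^{1/3},\ \Big(\frac{T^3}{w^2\Delta^2}\Big)^{1/5}\right\}.$$

**A small class of training problems.** Let $\mathcal D$ contain the finite, unweighted binary data sets that satisfy two conditions:

- Every feature vector has the form $x=(z,1)$, with $z\in\mathbb R^3$ and $\|x\|\le2$.
- The *probe* $x_*=(0,0,1,1)$ occurs with both labels.

Training on $\mathcal D$ uses mean softmax cross-entropy, $W_0=0$, $\eta=1/2$ and no ridge. We may take $\beta=2$, so $E=O(1)$. On this class, $m_t$ denotes the margin of $(x_*,+)$, which is twice a query.

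The development set consists of the two probe records, with $(x_*,+)$ clean and $(x_*,-)$ corrupted. The detector scores each record by its negative averaged margin. Its AUROC is $1$ when $F_t>0$ and $0$ when $F_t<0$. For $\rho=0$, this is also the AUROC of the loss detector.

Throughout, $C$ and the constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ are absolute.

## 3 Information Requirements of a Horizon

**Turning consumes speed.** A gradient trajectory can travel a distance of order $\sqrt T$ in $T$ steps. Path length alone therefore permits order $\sqrt T$ reversals. Convexity supplies a further constraint: departing from a straight line reduces the squared gradient norm.

**Theorem 1 (Upper bound for every memory).** *For the training processes and queries of Section 2, and every $\rho\in[0,1]$, $T\ge1$ and $\Delta>0$:*

1. *the readout has at most $C\,N(T,w,\Delta/\sqrt E)$ reversals at gap $\Delta$;*
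2. *the sequence $(F_1,\dots,F_T)$ can be encoded to uniform error $\Delta$ in at most $C\,N(T,w,\Delta/\sqrt E)$ bits, with a decoder that depends only on $T,\rho,\Delta,E$.*

The proof partitions time into intervals on which the margin is nearly affine. Coding successive refinements of this partition avoids a logarithmic loss (Section A).

**Where the exponents come from.** The following count is only a guide to the proof. At speed $T^{-1/2}$, making $n$ oscillations of amplitude $A$ requires turns of angle about $An/\sqrt T$. Each turn costs a fraction of the speed comparable to its squared angle, which suggests $A^2n^3\lesssim T$. Averaging attenuates the oscillations by the factor $\max\{1,wn/T\}$. Requiring the remaining amplitude to reach $\Delta$ gives $n\lesssim N(T,w,\Delta)$.

## 4 From Mislabelled Duplicates to Prescribed Scores

**Contradictory labels compute a median.** Two identical examples with opposite labels have a combined loss close to the absolute value of their logit. They pull the model towards a hyperplane. An odd number of such pairs pulls one coordinate towards the median of several linear functions.

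We use two slowly learned coordinates as a clock and arrange that this median is a triangular wave in the clock reading. The probe margin follows the wave. Moving the zeros of the wave then controls the readout.

**Theorem 2 (Prescribed readouts).** *There is an absolute constant $\kappa>0$ with the following property. Let $\rho\in[0,1]$, $V\ge1$ and $1\le n\le\kappa N(T,w,V)$. There exist*

- *equally spaced horizons $r_1<\dots<r_n\le T$, depending only on $T$ and $n$, and*
- *a family of data sets in $\mathcal D$, with common size and labels, whose features depend continuously on a parameter $\zeta$ in a cube $\mathcal X$,*

*such that, for every continuous $v:\mathcal X\to[-V,V]^n$, some $\zeta\in\mathcal X$ satisfies*
$$F_{r_k}(\zeta)=v_k(\zeta),\qquad k=1,\dots,n .$$
*Each data set has $O(T/n)$ examples. All but an $O(1/n)$ fraction of its labels agree with one fixed linear rule.*

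Taking $v$ constant realises every vector in $[-V,V]^n$ exactly. In particular, every pattern of perfect and completely inverted detection occurs at these horizons.

The duplicates also perturb the clock that determines when they act. A fixed-point argument accounts for this feedback without solving the dynamics (Section B).

## 5 Consequences for Forecasting and Certification

**Corollary 1 (Sharp horizon law).** *Let $\rho\in[0,1]$, $\Delta\ge1$ and $T\ge C\Delta^2$. Over $\mathcal D$, both of the following are $\Theta(N(T,w,\Delta))$:*

1. *the largest number of reversals at gap $\Delta$;*
2. *the least number of bits sufficient to encode every readout history to uniform error $\Delta$.*

The two terms in $N$ agree at $w=(T\Delta)^{2/3}$. Below this memory, averaging changes the worst case by at most a constant factor.

**What a summary can certify.** An AUROC interval computed from a summary is *valid* if it contains the true AUROC for every data set in $\mathcal D$ having that summary.

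**Theorem 3 (Limits of any summary).** *Take $T,\rho,V,n$ and the horizons from Theorem 2.*

1. *For every summary with at most $2^b$ values, there is a data set on which any valid intervals contain $[0,1]$ at $n-b$ or more of the horizons.*
2. *Suppose a summary takes values in $\mathbb R^d$, with $d<n$, and is continuous on the family of Theorem 2. Then two data sets have identical summaries although, at a common horizon, one has $F\ge V$ and the other has $F\le-V$.*

The second statement allows unlimited precision. It covers any fixed list of moments, including moments within groups defined by the signs of the features, because those signs are constant on the family.

Consequently, a fixed number of moments cannot support informative certificates at all horizons on all of $\mathcal D$. Certifying every loss readout needs $\Omega(T^{1/3})$ continuous statistics, and certifying every AUM readout needs $\Omega(T^{1/5})$. The obstruction persists when the two development scores differ by at least $2V$, so it does not rely on near-ties. Proofs appear in Section C.

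## 6 Related Work and Scope

**Geometry of gradient trajectories.** Manselli & Pucci (1991) and Gupta et al. (2021) bound the lengths of descent paths. Daniilidis et al. (2010) show that a convex gradient flow can spiral infinitely often. Durand-Cartagena & Lemenant (2019) realise sufficiently smooth strongly self-contracted curves as gradient curves of general convex functions. Time regularity of order $3/2$ for evolution inequalities goes back to Savaré (1996). Lemma 1 is a discrete estimate of that kind, and we claim no novelty for this order of regularity.

Our contribution is the matching law for readouts, including its dependence on memory, and its attainment at prescribed times by a finite logistic data set. We know of no earlier tight bound for AUM reversals or for the description length of an AUM history. The logistic oscillations studied by Crawshaw & Liu (2026) and Wen et al. (2026) arise from large steps, whereas our training is stable throughout.

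**Summaries and proof techniques.** Polynomial summaries for generalised linear models originate with work such as Huggins et al. (2017). Alvarez (2026) uses oppositely labelled pairs to rule out a fixed continuous state for exact cumulative logistic regression. Theorem 3 is quantitative and tolerates constant error. Sharma (2026) uses a clock coordinate in lower bounds for tuning gradient descent on piecewise objectives. Our adaptive partition and multiscale code follow the method of Birman & Solomyak (1967). Topological lower bounds for continuous summaries are in the tradition of DeVore et al. (1989).

**Scope and limitations.** The lower bounds are worst-case statements. Their data depend on $T$ and $\rho$, their clock features have size of order $T^{-1/2}$, and they use no ridge. They do not explain the timings observed on particular benchmarks. Sharpness is proved for $\Delta\ge1$ and concerns one query at a time.

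The encoder in Theorem 1 reads the trajectory, so it saves storage and does not by itself save training. Theorem 3 limits the forecasting stage only: one exact run reveals every horizon, and the index of a best horizon takes only $\lceil\log_2 n\rceil$ bits. For continuous summaries we prove the lower bound alone.

## 7 Conclusion

For stable full-batch training on fixed features, the worst-case information in a detector's history grows polynomially with the horizon. The exponent is $1/3$ for the current margin and $1/5$ for AUM, with a transition beginning at memory $T^{2/3}$. Three features and a few contradictory labels attain these rates. Whether summaries of this size can be computed substantially faster than training remains open.

## A Piecewise Approximation of a Margin History

Write $g_t=\nabla f(W_t)$ and $a_t=\|g_t\|^2$. We use two standard consequences of convexity and smoothness (Nesterov, 2004, Theorem 2.1.5):
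$$f(W_t)-f(W_{t+1})\ge\tfrac12\eta\gamma a_t,\qquad \langle g_t-g_{t+1},W_t-W_{t+1}\rangle\ge\|g_t-g_{t+1}\|^2/\beta .$$
The first inequality, Cauchy–Schwarz and $\gamma\le2$ give
$$\sum_{t\ge0}a_t\le\frac{2\gamma E}{\eta^2},\qquad \|W_{r+L}-W_r\|\le2\sqrt{LE}. \tag{1}$$

**Lemma 1 (Tangent extrapolation).** *The sequence $a_t$ is nonincreasing. For $r\le t\le r+L$,*
$$\|W_t-W_r+\eta(t-r)g_r\|^2\le\frac{2\eta^2L^2}{\gamma}(a_r-a_{r+L}).$$

*Proof.* Put $P_k=\langle g_k,g_k-g_{k+1}\rangle$. The second standard inequality gives $\|g_k-g_{k+1}\|^2\le\eta\beta P_k$. Hence
$$a_k-a_{k+1}=2P_k-\|g_k-g_{k+1}\|^2\ge\gamma P_k\ge0 .$$
Convexity at $W_{k+1}$ now yields
$$f(W_k)-f(W_{k+1})\ge\eta\langle g_{k+1},g_k\rangle\ge\eta a_k-\frac\eta\gamma(a_k-a_{k+1}).$$
All sums below run over $r\le k<r+L$. Convexity at $W_r$ gives $f(W_r)-f(W_{r+L})\le\eta\sum\langle g_r,g_k\rangle$. Combining these bounds,
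$$\sum\langle g_r,g_k\rangle\ge\sum a_k-(a_r-a_{r+L})/\gamma .$$
It follows that
$$\sum\|g_k-g_r\|^2\le\sum(a_r-a_k)+\frac2\gamma(a_r-a_{r+L})\le\frac{2L}\gamma(a_r-a_{r+L}).$$
The last step uses monotonicity and $L-1+2/\gamma\le2L/\gamma$. Apply Cauchy–Schwarz to $\eta\sum_{k=r}^{t-1}(g_k-g_r)$. □

Let $I_{L,j}=\{(j-1)L+1,\dots,jL\}$. Let $D(I)$ be the uniform distance on $I$ from $(m_t)$ to the affine functions of $t$.

**Lemma 2 (Total deviation at one scale).** *For all integers $K,L\ge1$,*
$$\sum_{K\le j<2K}D(I_{L,j})\le166\sqrt{LE}.$$

*Proof.* The distance $D$ is subadditive in the query and unchanged by negation. It therefore suffices to prove the bound with constant $83$ for a concave 1-Lipschitz $Q$. If $K<4$, use constant approximants and (1).

Suppose $K\ge4$. On $[(j-2)L,(j+1)L]$, compose $Q$ with the tangent line from Lemma 1. This gives a concave function $\tilde m$ within $\epsilon_j$ of $m$, where
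$$\epsilon_j^2=\frac{18\eta^2L^2}{\gamma}\big(a_{(j-2)L}-a_{(j+1)L}\big).$$
Put $d_i=m_{iL}-m_{(i-1)L}$, and define $\tilde d_i$ likewise. On $[(j-1)L,jL]$, the slopes of $\tilde m$ lie between $\tilde d_{j+1}/L$ and $\tilde d_{j-1}/L$. Thus
$$D(I_{L,j})\le\epsilon_j+\tilde d_{j-1}-\tilde d_{j+1}\le5\epsilon_j+d_{j-1}-d_{j+1}.$$
The $d$-terms telescope, leaving at most $8\sqrt{LE}$ by (1). Monotonicity and (1) also give
$$\sum_{K\le j<2K}\epsilon_j^2\le\frac{54\eta^2L^2}{\gamma}\,a_{(K-2)L}\le\frac{216LE}{K}.$$
Hence $\sum\epsilon_j\le15\sqrt{LE}$, and the total is at most $83\sqrt{LE}$. □

**An adaptive partition.** Let $\bar T\in[T,2T)$ be a power of two. Call a dyadic interval $I_{L,j}\subseteq\{1,\dots,\bar T\}$ *$\delta$-bad* if
$$D(I_{L,j})\min\{1,\bar T/(jw)\}>\delta .$$
Starting from $\{1,\dots,\bar T\}$, bisect every bad interval. Singletons are never bad, so this produces a partition $\mathcal P_\delta$. Decreasing $\delta$ refines the partition.

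For an interval $I$, let $\mathcal V_I$ consist of the sequences $(U_t/Z_t)_{t\in I}$ for which $U_t-\rho U_{t-1}$ is affine in $t\in I$. The value of $U$ immediately before $I$ is free. This linear space has dimension at most three, and restriction maps it into the corresponding space on any subinterval.

**Lemma 3 (Partition size and accuracy).** *The partition $\mathcal P_\delta$ has at most $1+C\,N(T,w,\delta/\sqrt E)$ pieces. On each piece $I$, the readout is within $\delta$ of an element of $\mathcal V_I$.*

*Proof.* Fix $q\in\{0,1\}$ and $\delta'>0$. We first count the dyadic intervals with $D(I_{L,j})>\delta'j^q$.

Group the indices into ranges $K\le j<2K$, where $K\le\bar T/L$ is a power of two. Write $L=\bar T/(2^iK)$ with $i\ge0$, and put $X=166\sqrt{\bar TE}/\delta'$. By Lemma 2, the count in this group is at most
$$\min\{K,\ 2^{-i/2}XK^{-q-1/2}\}.$$
The sum over dyadic $K$ is $O((2^{-i/2}X)^{2/(2q+3)})$, since both branches are geometric. Summing over $i$ gives $O((TE/\delta'^2)^{1/(2q+3)})$.

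Every $\delta$-bad interval is counted for $(q,\delta')=(0,\delta)$ and also for $(q,\delta')=(1,\delta w/\bar T)$. These two counts give the two terms of $N$. The number of pieces is at most one more than the number of bad intervals.

On a piece $I=I_{L,j}$, replace $m$ by its best affine approximant, keeping the history up to $r=(j-1)L$ exact. The resulting readout belongs to $\mathcal V_I$. Its error at $t\in I$ is at most $D(I)Z_{t-r}/Z_t$.

Since $Z_t/t$ is nonincreasing, $Z_t\ge tw/\bar T$. Also $Z_{t-r}\le t-r\le t/j$. Therefore $Z_{t-r}/Z_t\le\min\{1,\bar T/(jw)\}$, and the error is at most $\delta$. □

**Proof of Theorem 1.** By (1), $|F_t|\le4\sqrt{\bar TE}$ for $t\le\bar T$. Both claims are immediate if $\Delta$ exceeds this bound. For $\delta\le4\sqrt{\bar TE}$, the inequality $w\le T$ shows that $N(T,w,\delta/\sqrt E)$ is bounded below by a positive constant. We may thus absorb the additive $1$ in Lemma 3.

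*Reversals.* An element of $\mathcal V_I$ cannot alternate strictly in sign at four points. For $\rho=0$ it is affine. For $\rho>0$, the increments of $\rho^{-t}U_t$ change sign at most once. Each piece of $\mathcal P_{\Delta/2}$ therefore contains at most three points of any alternating sequence at gap $\Delta$. This proves the first claim.

*Encoding.* Put $\delta_i=2^i\Delta$, and let $i_*$ be the least nonnegative index with $\delta_{i_*}\ge4\sqrt{\bar TE}$. We construct approximants $\widehat F^{(i)}$ with error at most $\delta_i$ that belong to $\mathcal V_I$ on each piece of $\mathcal P_{\delta_i/2}$. Start with $\widehat F^{(i_*)}=0$.

Given $\widehat F^{(i+1)}$, transmit the binary tree defining $\mathcal P_{\delta_i/2}$. This costs at most two bits per piece. On a piece $I$, the approximant from Lemma 3 differs from $\widehat F^{(i+1)}$ by an element of $\mathcal V_I$ with uniform norm at most $5\delta_i/2$.

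By volume comparison, that ball has a $\delta_i/2$-net of at most $11^3$ points. Transmit the nearest point of a fixed such net and add it to $\widehat F^{(i+1)}$. This gives $\widehat F^{(i)}$.

The total cost is $O(\sum_{i<i_*}N(T,w,\delta_i/\sqrt E))$. Successive terms decrease by a factor of at least $4^{1/5}$, which proves the second claim. □

## B A Training Set with Prescribed Readouts

### B.1 Data and update equations

Write $\ell(z)=\log(1+e^{-z})$ and $\sigma(z)=1/(1+e^{-z})$. We specify a list of *rows* $a\in\mathbb R^3$. Each row contributes the two examples $((a,1),+)$ and $((-a,1),-)$.

The objective is even in the difference of the class intercepts, so this difference stays zero. Let $\theta\in\mathbb R^3$ be the difference of the remaining class parameters. Softmax training with $\eta=1/2$ moves $\theta$ by gradient descent with step one on the row average of $\ell(\langle a,\theta\rangle)$.

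For parameters $h,M>0$ chosen below, write $\theta=(s/\sqrt h,\ u/\sqrt h,\ y)$. Given *nodes* $c_0,\dots,c_{2n}\in[1,2]$, define
$$l_j=(-1)^jM(s-c_ju).$$
Let $\Lambda$ be the multiset consisting of $0$ and the $2n$ pairs $\{l_j,l_{j+1}\}$ for $0\le j<2n$. It has $4n+1$ elements.

The data have $1/\omega=2\lfloor1/(12Mh)\rfloor$ rows:

- For each $l\in\Lambda$, include $a_l$ and $-a_l$, where $\langle a_l,\theta\rangle=y-l$.
- Divide the remaining rows equally between $(\sqrt h,0,0)$ and $(0,2\sqrt h,0)$.

Explicitly,
$$a_0=(0,0,1),\qquad a_{l_j}=\big(-(-1)^jM\sqrt h,\ (-1)^jMc_j\sqrt h,\ 1\big).$$
The rows $\pm a_0$ supply both probe records, and $m_t=y_t$. The objective is
$$\big(\tfrac12-(4n+1)\omega\big)\big[\ell(s)+\ell(2u)\big]+\omega\sum_{l\in\Lambda}\big[\ell(y-l)+\ell(l-y)\big].$$
Since $\frac{d}{dz}[\ell(z)+\ell(-z)]=\tanh(z/2)$, the updates are
$$s_{t+1}=s_t+h\big(\tfrac12\sigma(-s_t)+e_t\big),\qquad u_{t+1}=u_t+h\big(\sigma(-2u_t)+e'_t\big), \tag{2}$$
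$$y_{t+1}=y_t-\omega G_t(y_t),\qquad G_t(y)=\sum_{l\in\Lambda}\tanh\frac{y-l(s_t,u_t)}2. \tag{3}$$
For every choice of nodes, ordered or not,
$$|e_t|,|e'_t|\le2(4n+1)\omega+8nM\omega. \tag{4}$$

### B.2 The median and the clock

**Lemma 4 (Restoring force towards a triangular wave).** *Suppose $c_0\le\dots\le c_{2n}$, and that all widths $c_{2k}-c_{2k-2}$ lie in $[b,2b]$ for some $b>0$. Let $u>0$, put $\xi=s/u$, and let $\psi$ be the median of $\Lambda$. Then*
$$\psi=\begin{cases}(-1)^jMu\min\{\xi-c_j,\ c_{j+1}-\xi\},&\xi\in[c_j,c_{j+1}],\\ 0,&\xi\notin[c_0,c_{2n}].\end{cases} \tag{5}$$
*The function $G$ in (3) satisfies $G(\psi+5)\ge1/2$ and $G(\psi-5)\le-1/2$. These inequalities also hold at $s=u=0$.*

*Proof.* Denote the right side of (5) by $\psi'$. If $\xi\notin(c_i,c_{i+1})$, then $l_il_{i+1}\le0$, and both values have magnitude at least $|\psi'|$. One member of this pair is therefore at least $\psi'$ and the other is at most $\psi'$.

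If $\xi\in[c_j,c_{j+1}]$, the median of the remaining triple $0,l_j,l_{j+1}$ is $\psi'$. If $\xi$ is outside the node range, the remaining element is $0=\psi'$. This proves (5).

Suppose $Mub\ge1$. Since $c_{j+4}-c_j\ge b$, the values $l_j$ within each residue class modulo four are at least one apart. Each index occurs at most twice in $\Lambda$, so
$$\sum_{l\in\Lambda,\ l\le\psi}e^{l-\psi}\le1+\frac8{1-e^{-1}}<14 .$$
At least $2n+1$ elements are at most $\psi$. Use $\tanh(z/2)\ge1-2e^{-z}$ for these and the bound $-1$ for the others. This gives $G(\psi+5)\ge1-28e^{-5}>1/2$.

Suppose instead that $Mub<1$, or that $s=u=0$. Then $|l_j+l_{j+1}|\le2$ and $|\psi|\le1$. At $y=\psi+5\ge4$, the two arguments belonging to each pair have a positive sum, so that pair contributes nonnegatively to $G$. The element $0$ contributes at least $\tanh2>1/2$.

In both cases, the bound at $\psi-5$ is symmetric. □

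**Lemma 5 (A robust clock).** *There are absolute constants $0<\tau_0<\tau_1$, $\nu,u_*>0$ and $0<\varepsilon_0\le1/2$ with the following property. Suppose (2) holds with $s_0=u_0=0$ and $h,|e_t|,|e'_t|\le\varepsilon_0$. Then $u_t>0$ for $0<th\le\tau_1$. Writing $\xi_t=s_t/u_t$, every $t$ with $\tau_0\le th\le\tau_1$ satisfies*
$$1\le\xi_t\le2,\qquad u_*\le u_t\le2u_*,\qquad \nu h\le\xi_t-\xi_{t-1}\le2\nu h,\qquad \max_{1\le r\le t}\xi_r=\xi_t .$$

*Proof.* Consider $\bar s'=\sigma(-\bar s)/2$ and $\bar u'=\sigma(-2\bar u)$, both started at zero. The solutions reach a level $z$ at the respective times
$$2(z+e^z-1)\qquad\text{and}\qquad z+(e^{2z}-1)/2 .$$
The difference of these times vanishes at zero and tends to $-\infty$. Its derivative, $1+2e^z-e^{2z}$, is first positive and then negative. Hence the difference has a unique positive zero $z_*$, at which its derivative is negative.

Let $\tau_*$ be the corresponding time, and put $\bar\xi=\bar s/\bar u$. We have shown that $\bar\xi<1$ on $(0,\tau_*)$, that $\bar\xi(\tau_*)=1$, and that $\nu_*:=\bar\xi'(\tau_*)>0$.

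Choose $0<\delta<\tau_*$ so small that, on $[\tau_*-\delta,\tau_*+2\delta]$, we have $\bar\xi<3/2$ and both $\bar\xi'/\nu_*$ and $\bar u/z_*$ lie in $[0.9,1.1]$. Set
$$\tau_0=\tau_*+\delta,\qquad \tau_1=\tau_*+2\delta,\qquad \nu=2\nu_*/3,\qquad u_*=2z_*/3 .$$
Because $\bar s'(0)=1/4<1/2=\bar u'(0)$, there is $c>0$ with $\bar u(\tau)-\bar s(\tau)\ge c\tau$ on $[0,\tau_*-\delta]$ and $\bar u(\tau)\ge c\tau$ on $[0,\tau_1]$.

The vector field is bounded and Lipschitz. The discrete Grönwall inequality therefore gives
$$|s_t-\bar s(th)|+|u_t-\bar u(th)|\le C\varepsilon_0\,th\qquad(th\le\tau_1).$$
For small $\varepsilon_0$, it follows that $u_t>0$, and that $\xi_t<1$ when $0<th\le\tau_*-\delta$. For $th\in[\tau_*-\delta,\tau_1]$, the same estimate and (2) give
$$\xi_t=\bar\xi(th)+O(\varepsilon_0),\qquad \xi_t-\xi_{t-1}=h\big(\bar\xi'(th)+O(\varepsilon_0)\big).$$
Since $\bar\xi(\tau_0)>1$, all the assertions follow after decreasing $\varepsilon_0$. □

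### B.3 Proof of Theorem 2

**Parameters.** Set
$$h=\frac{\tau_1}T,\qquad J=\Big\lfloor\frac{(1-\tau_0/\tau_1)T}{11n}\Big\rfloor,\qquad L=10J,$$
$$t_k=T-(n-k)L,\qquad r_k=t_k-J\qquad(0\le k\le n).$$
For small $\kappa$, the hypothesis on $n$ makes $T$ and $T/n$ large. Hence $J\asymp T/n$, and every time from $r_0$ to $T$ lies in the window of Lemma 5. Put
$$\mu=\max\{1,w/L\},\qquad A=45V\mu,\qquad M=\frac{A}{u_*\nu hJ}.$$
Then $M\asymp Vn\max\{1,wn/T\}$, so
$$nM^2h=O\Big(\frac{V^2n^3}T+\frac{V^2w^2n^5}{T^3}\Big)=O(\kappa^3).$$
Since $M$ is bounded below by an absolute constant, $h$, $nMh$ and $M^2h$ are also small. For sufficiently small $\kappa$ we obtain:

- $6Mh\le\omega\le12Mh$ and $(4n+1)\omega<1/2$, so the row counts are valid.
- Every feature vector has squared norm at most $2+5M^2h\le4$.
- The bound (4) is at most $\varepsilon_0$, so Lemma 5 applies for every choice of nodes.

There are $2/\omega=O(T/n)$ examples. The rule $\operatorname{sign}(z_1+z_2+z_3)$ agrees with every label except those generated by the rows $-a_l$. Their fraction is $(4n+1)\omega=O(nMh)=O(1/M)=O(1/n)$.

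**The family.** Let
$$\zeta=(c_0,c_2,\dots,c_{2n},p_1,\dots,p_n)\in\mathcal X=[1,2]^{n+1}\times[0,1]^n,$$
and define the odd nodes by $c_{2k-1}=(1-p_k)c_{2k-2}+p_kc_{2k}$. The features and the whole finite trajectory depend continuously on $\zeta$.

For $1\le k\le n$, define
$$Y_k=\frac1{Z_L}\sum_{r_{k-1}<t\le r_k}\rho^{r_k-t}y_t,\qquad \pi_k=\frac{Z_L}{Z_{r_k}} .$$
These quantities satisfy
$$F_{r_k}=(1-\pi_k)F_{r_{k-1}}+\pi_kY_k. \tag{6}$$
For $\rho<1$, we have $Z_L\ge(1-e^{-1})\min\{L,1/(1-\rho)\}$ and $w\le1/(1-\rho)$. For $\rho=1$, we have $Z_L=L$. In both cases, $\pi_k\ge Z_L/w\ge1/(2\mu)$.

**The fixed point.** Given the continuous target $v$, put $v_0(\zeta)=F_{r_0}(\zeta)$ and
$$Y_k^*=\frac{v_k-(1-\pi_k)v_{k-1}}{\pi_k}.$$
Consider the map
$$c_{2k}\longmapsto\xi_{t_k}(\zeta),\qquad p_k\longmapsto\min\big\{1,\max\{0,\ p_k+Y_k^*(\zeta)-Y_k(\zeta)\}\big\}.$$
By Lemma 5, it maps $\mathcal X$ continuously into itself. Brouwer's theorem supplies a fixed point, which we use from now on. Its nodes satisfy Lemma 4 with $b=\nu hL$.

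**Tracking the median.** Let $\psi_t$ be the median at time $t$. Equation (2), $u_t\ge0$ and $\varepsilon_0\le1/2$ show that each of $s_t,u_t$ moves by at most $h$ per step. Every element of $\Lambda$, and hence the median, moves by at most $3Mh\le\omega/2$.

The map $y\mapsto y-\omega G_t(y)$ is nondecreasing because $G_t'\le(4n+1)/2$. If $y_t\le\psi_t+5$, Lemma 4 therefore gives
$$y_{t+1}\le\psi_t+5-\omega/2\le\psi_{t+1}+5 .$$
The lower bound is symmetric. Starting from $y_0=\psi_0=0$, we conclude that
$$|y_t-\psi_t|\le5\qquad(0\le t\le T). \tag{7}$$
For $1\le t\le t_0$, Lemma 5 gives $\xi_t\le\xi_{t_0}=c_0$, so $\psi_t=0$. Consequently $|v_0|\le5\le5V$, and
$$|Y_k^*|\le12V\mu\qquad(1\le k\le n). \tag{8}$$

**Excluding the boundary.** Suppose $p_k=1$. Then (5) is a single positive tent between $c_{2k-2}=\xi_{t_{k-1}}$ and $c_{2k}=\xi_{t_k}$. Divide the $10J$ times in $(r_{k-1},r_k]$ into three parts.

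- During the first $J$ times, the clock is within $2\nu hJ$ of the node $c_{2k-2}$. Thus $|\psi_t|\le M(2u_*)(2\nu hJ)=4A$.
- During the next $J$ times, $\psi_t\ge0$.
- During the last $8J$ times, the clock is at least $\nu hJ$ from both ends of the tent. Thus $\psi_t\ge A$.

The weights $\rho^{r_k-t}$ are nondecreasing in $t$. Each of the first two parts therefore has at most one eighth of the weight of the last part. The weighted average of $\psi_t$ is at least
$$\frac{A-4A/8}{1+2/8}=\frac{2A}5=18V\mu .$$
By (7) and (8), $Y_k\ge13V\mu>Y_k^*$. The fixed-point map would decrease $p_k$, which is a contradiction.

If $p_k=0$, the tent is negative. The same argument gives $Y_k<Y_k^*$, again a contradiction.

Every $p_k$ thus lies in $(0,1)$, where the fixed-point equation forces $Y_k=Y_k^*$. Induction in (6) gives $F_{r_k}=v_k$ for every $k$. □

## C Lower Bounds for Summaries

**Proof of Corollary 1.** The upper bounds follow from Theorem 1, since $E=O(1)$ and the probe margin is 2-Lipschitz.

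For the lower bounds, take $V=2\Delta$ and $n=\lfloor\kappa N(T,w,2\Delta)\rfloor$. Since $w\le T$ and $T\ge C\Delta^2$, we have $n\ge2$ and $n\asymp N(T,w,\Delta)$.

Alternating targets in Theorem 2 give $n-1$ reversals. The $2^n$ targets in $\{-V,V\}^n$ give histories at pairwise uniform distance at least $4\Delta$. A code with error $\Delta$ must distinguish all of them. □

**Proof of Theorem 3.** For the first statement, choose one data set for each target in $\{-V,V\}^n$. Some summary value is shared by at least $2^{n-b}$ of them. Their targets must vary in at least $n-b$ coordinates. At each corresponding horizon, this summary is consistent with AUROC $0$ and with AUROC $1$.

For the second statement, let $S:\mathcal X\to\mathbb R^d$ be the summary, and put
$$K_k^\pm=S\big(\{\zeta\in\mathcal X:\ \pm F_{r_k}(\zeta)\ge V\}\big).$$
These sets are compact, and they are nonempty by Theorem 2. Suppose, for a contradiction, that $K_k^+\cap K_k^-=\varnothing$ for every $k$. Define
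$$\phi_k(z)=\operatorname{dist}(z,K_k^+)-\operatorname{dist}(z,K_k^-).$$
Then $\phi_k$ is negative on $K_k^+$ and positive on $K_k^-$, and is bounded away from zero on both.

The map $\phi:\mathbb R^d\to\mathbb R^n$ is Lipschitz. Since $d<n$, its image has measure zero. Subtract a sufficiently small vector outside this image. The resulting map $\tilde\phi$ retains the stated signs and never vanishes.

Apply Theorem 2 to the continuous target
$$v(\zeta)=V\,\frac{\tilde\phi(S(\zeta))}{\|\tilde\phi(S(\zeta))\|_\infty}.$$
At the resulting $\zeta$, some coordinate satisfies $F_{r_k}=v_k=\pm V$. Then $S(\zeta)\in K_k^\pm$, which forces $v_k$ to have the opposite sign. This is a contradiction.

Some $K_k^+$ therefore meets $K_k^-$, giving the required pair of data sets. □
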